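\documentclass[10pt,conference]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corol}{Corollary}

\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ca}{\mathrm{c}}
\newcommand{\nc}{\mathrm{nc}}

\begin{document}

\title{State-Dependent Relay Channel with Private Messages and Informed Receivers: Tight Bounds on the Gain of Non-Causal over Causal State Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study how much can be gained by knowing the Channel State Information (CSI) non-causally rather than causally in a discrete memoryless State-Dependent Relay Channel with Private Messages (SD-RCPM). The source and the relay have partial CSI $S_1$ and $S_2$, and both receivers observe $(S_1,S_2)$ with their outputs. For every distribution of $(S_1,S_2)$, we prove that the supremum over all channels of the ratio between the non-causal and causal source-relay capacities is exactly $\Delta$, the maximum degree of the bipartite support graph of the distribution. The same holds for the source-destination capacity over semi-deterministic channels. On the deterministic channels which approach this ratio, capacity exceeds the non-causal inner bound of Akhbari, Mirmohseni and Aref by a factor that approaches at least $\Delta$. We then consider CSI at the relay but not at the source, for channels with conditionally independent outputs whose source-relay capacity does not benefit from non-causal CSI. For this class, the largest source-destination gain is found within constant factors for every state distribution, and it is within $2$ of $2\sqrt{\sigma}$ for $\sigma$ equiprobable states.
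\end{abstract}

\section{Introduction}
In the Relay Channel with Private Messages (RCPM) \cite{TN}, the relay of the classical Relay Channel (RC) \cite{CE} also receives a message from the source and sends one of its own to the destination. Akhbari, Mirmohseni and Aref \cite{AMA} introduced the State-Dependent RCPM (SD-RCPM), in which the source and the relay have partial Channel State Information (CSI) $S_1$ and $S_2$. They combined Compress-and-Forward (CF) relaying with Gel'fand-Pinsker (GP) coding \cite{GP} to obtain a region $\Rc_1$ for non-causal CSI, and with Shannon strategies \cite{Sh} to obtain a region $\Rc_2$ for causal CSI. In these regions, knowledge of future states is used only for binning.

When the receivers know the CSI of the transmitters, future states are often of no use. Jafar \cite{Ja} proved this for the single-user channel and for several multiuser channels, including a degraded RC whose source and relay share their CSI. Lapidoth, Ni and Wang \cite{LNW} recently proved it for all networks with common CSI in which no node both transmits and receives, a condition that excludes the RC. On the other hand, an informed source can describe future states to the relay \cite{ZSPV}. Gattegno \emph{et al.} \cite{GPSO} used such descriptions to find the capacity of the semi-deterministic RC with non-causal CSI at the source and the destination. For a related state-encoder model, they gave an example with a strict gain over causal CSI ($0.8644$ against $0.8633$ bit). Bounds for non-causal CSI only at the relay are given in \cite{ZKLV}. To our knowledge, the largest possible gain has not been determined in these relay models.

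In this paper, we determine this gain for SD-RCPM with informed receivers and arbitrary partial CSI. Let $\Delta$ be the largest number of values of one node's CSI that are compatible with a single value of the other node's CSI. For the private source-relay message, we show that $\Rc_2$ attains the causal capacity and that $\Rc_1$ gives nothing more. The non-causal capacity is at most $\Delta$ times this rate, and for \emph{every} distribution of $(S_1,S_2)$ the factor $\Delta$ is best possible. The same factor is exact for the ratio of the two source-destination capacities over semi-deterministic channels.

The main construction needs no CSI at the source, so neither binning nor state description is available there. The input of the relay controls what it hears, and it hears new data only if it presents old data that depend on the current state. Knowing the future states, the relay collects these data in time. As a result, look-ahead at the \emph{receiving} end of the link is worth almost as much as giving the state to the transmitter. Decoder actions that control the observation of the state were studied in \cite{APW}, and a large-alphabet channel gated by a small state appears in \cite[Theorem 3]{Ja}.

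We also ask how much gain remains for the relayed message when the source has no CSI, the outputs are conditionally independent, and the source-relay link itself gains nothing. The answer now depends on the state probabilities, and its order ranges from $\sqrt\sigma$ to $\sigma$ for $\sigma$ states. The converse runs several copies of the relay on one source codeword, with coupled state sequences.

Section \ref{sec:def} gives the model. Causal and non-causal CSI are treated in Sections \ref{sec:c} and \ref{sec:nc}. Section \ref{sec:link} considers channels with no gain on the source-relay link, and Section \ref{sec:ex} presents a small example.

\section{Preliminaries and Definitions}\label{sec:def}
All alphabets are finite, logarithms are to base 2, and $[m]=\{1,\ldots,m\}$. The $i$th symbol of a sequence is $X[i]$, and $X^i=(X[1],\ldots,X[i])$.

The source and the relay have inputs $X_1$ and $X_2$, and the relay and the destination have outputs $Y_2$ and $Y_3$. Any part of the state which no node observes can be averaged into the channel law. Hence, we take the state to be $S=(S_1,S_2)$, independent and identically distributed (i.i.d.) with probability mass function (p.m.f.) $p$ and support $\Sc\subseteq\Sc_1\times\Sc_2$. The channel is $p(y_2,y_3|x_1,x_2,s)$. It is \emph{semi-deterministic} if $Y_2$ is a function of $(X_1,X_2,S)$. It has \emph{conditionally independent outputs} if $Y_2$ and $Y_3$ are independent given $(X_1,X_2,S)$.

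Except in Remark \ref{rk:uninformed}, the receivers are \emph{informed}: their complete outputs are $(Y_2,S)$ and $(Y_3,S)$. This is a special case of the model of \cite{AMA}.

The messages $W_{12}$, $W_{23}$ and $W_{13}$ are independent and uniform, and $W_{ab}$ is sent from node $a$ to node $b$ at rate $R_{ab}$. With causal CSI, $X_1[i]$ is a function of $(W_{12},W_{13},S_1^i)$, and $X_2[i]$ is a function of $(W_{23},Y_2^{i-1},S^{i-1},S_2^i)$. With non-causal CSI, $S_1^i$ and $S_2^i$ are replaced by $S_1^n$ and $S_2^n$. The capacity regions under vanishing average error probability are $\Cc^\ca$ and $\Cc^\nc$. The largest values of $R_{ab}$ in them are $C_{ab}^\ca$ and $C_{ab}^\nc$. In bounding one of these numbers, we may fix the other two messages at their most favorable values.

We regard $\Sc$ as the edge set of a bipartite graph with vertex classes $\Sc_1$ and $\Sc_2$, and denote its maximum degree by $\Delta$.

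For $b\in\{2,3\}$, let $I_b(P,x_2,s)$ be the mutual information between $X_1\sim P$ and $Y_b$ when $X_2=x_2$ and $S=s$. Define
\begin{equation}\label{eq:D}
D_b=\max\sum_{s\in\Sc}p(s)\,I_b\big(P_{s_1},f(s_2),s\big),
\end{equation}
where the maximum is over p.m.f.s $(P_{s_1})_{s_1\in\Sc_1}$ on $\Xc_1$ and maps $f:\Sc_2\to\Xc_2$.

We need two of the inequalities that define $\Rc_1$ in \cite[Theorem 1]{AMA}. Writing $V$ for the pair $(K_2,Q_2)$ used there, they read as follows for informed receivers:
\begin{align}
R_{12}&\le I(T_2;Y_2,S|V)-I(T_2;S_1),\label{eq:A1}\\
R_{12}+R_{13}&\le I(T_1;\hat Y_2,Y_3,S|V)-I(T_1;S_1)\nonumber\\
&\quad+I(T_2;Y_2,S|V)-I(T_2;S_1)\nonumber\\
&\quad-I(T_1;T_2|S_1).\label{eq:A2}
\end{align}
Here $(T_1,T_2,X_1)$ is generated from $S_1$, $(V,X_2)$ is generated separately from $S_2$, and $\hat Y_2$ is generated from $(Y_2,S,V,T_2)$.

\section{SD-RCPM with Causal CSI}\label{sec:c}
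In this section, we show that $D_2$ limits both the causal codes and the region $\Rc_1$.

\begin{theorem}\label{th:c}
In every SD-RCPM with informed receivers, $C_{12}^\ca=D_2$, $C_{13}^\ca\ge D_3$, and all tuples in $\Rc_1$ satisfy $R_{12}\le D_2$. If $Y_2=Y_3$, then all tuples in $\Cc^\ca\cup\Rc_1$ satisfy $R_{12}+R_{13}\le D_2$.
\end{theorem}

\begin{IEEEproof}
Let $F_1:\Sc_1\to\Xc_1$ be a random map, independent of $S$, with $F_1(s_1)\sim P_{s_1}$. Set $X_1=F_1(S_1)$ and $X_2=f(S_2)$. Coding over these Shannon strategies achieves the rate $I(F_1;Y_b,S)$ to node $b$, and this equals the sum in \eqref{eq:D}.

For the converse, take a causal code and put $W=(W_{12},W_{13})$ and $U_i=(W_{23},Y_2^{i-1},S^{i-1})$. Since $S[i]$ is independent of $(W,U_i)$,
\[
I(W;Y_2^n,S^n|W_{23})\le\sum_{i=1}^n I(X_1[i];Y_2[i]\,|\,U_i,S[i]).
\]
Given $U_i$, the input $X_2[i]$ is a function of $S_2[i]$, and the law of $X_1[i]$ depends on $S[i]$ only through $S_1[i]$. So each term is at most $D_2$. The relay decodes $W_{12}$, and it can also decode $W_{13}$ if $Y_2=Y_3$. Fano's inequality gives both causal bounds.

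For $\Rc_1$, put $Z=(S,V,X_2)$. Since $(T_1,T_2,X_1)$ is independent of $Z$ given $S_1$, we have $I(T_j;Z)=I(T_j;S_1)$ for $j=1,2$, and $I(T_1;T_2|Z)=I(T_1;T_2|S_1)$. Thus, the right side of \eqref{eq:A1} is at most
\[
I(T_2;Y_2,Z)-I(T_2;Z)\le I(X_1;Y_2|Z).
\]
If $Y_2=Y_3$, the right side of \eqref{eq:A2} is likewise at most
\begin{align*}
&I(T_1;T_2,Y_2|Z)+I(T_2;Y_2|Z)-I(T_1;T_2|Z)\\
&\qquad=I(T_1,T_2;Y_2|Z)\le I(X_1;Y_2|Z).
\end{align*}
Finally, $I(X_1;Y_2|Z)\le D_2$, because $p(x_2|s_2)$ is a mixture of deterministic maps.
\end{IEEEproof}

\begin{remark}
The rate $R_{12}=D_2$ is given by \cite[Theorem 2]{AMA} with $T_2=F_1$ and all other auxiliary variables constant. Hence, that theorem is optimal for this message.
\end{remark}

\section{SD-RCPM with Non-Causal CSI}\label{sec:nc}
In this section, we find the largest factor by which the rates of Theorem \ref{th:c} can be exceeded.

\begin{theorem}\label{th:nc}
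Fix any p.m.f.\ $p(s_1,s_2)$, and let the receivers be informed.

(i) Every channel satisfies $C_{12}^\nc\le\Delta C_{12}^\ca$. Every semi-deterministic channel satisfies $C_{13}^\nc\le\Delta C_{13}^\ca$, and every channel with conditionally independent outputs satisfies $C_{13}^\nc\le2\Delta C_{13}^\ca$.

(ii) For every $\epsilon\in(0,1)$, there are a deterministic channel with $Y_2=Y_3$ and a number $\lambda\ge1/\epsilon$ such that all tuples in $\Cc^\ca\cup\Rc_1$ satisfy
\[
R_{12}+R_{13}\le\lambda,
\]
whereas $\Cc^\nc$ contains all nonnegative tuples with $R_{23}=0$ and
\[
R_{12}+R_{13}\le(\Delta-\epsilon)\lambda.
\]
\end{theorem}

\begin{remark}
With causal CSI, a relay that is better informed than the source must handle several possible states with the same past observations. The main channel of part (ii) makes it pay for this. If the relay knows enough to receive in $\alpha$ different states, then only about a fraction $1/\alpha$ of what it receives is new. With non-causal CSI, it prepares only for the state that will occur.
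\end{remark}

\textit{Proof of (i):}
By K\H{o}nig's theorem \cite{Ko}, the edges of a bipartite graph of maximum degree $\Delta$ can be partitioned into $\Delta$ matchings. Fix such a partition of $\Sc$.

For a non-causal code that carries only $W_{12}$,
\[
I(W_{12};Y_2^n|S^n)\le\sum_i I(X_1[i];Y_2[i]\,|\,X_2[i],S[i]).
\]
Therefore,
\begin{equation}\label{eq:full}
C_{12}^\nc\le\sum_s p(s)\max_{P,x_2}I_2(P,x_2,s).
\end{equation}
The states of one matching have distinct values of $s_1$ and distinct values of $s_2$, so their maximizers can be used simultaneously in \eqref{eq:D}. Each matching thus contributes at most $D_2=C_{12}^\ca$ to \eqref{eq:full}.

For $W_{13}$, the cut-set argument conditioned on $S^n$ gives a p.m.f.\ $p(x_1,x_2|s)$ with
\begin{equation}\label{eq:cut}
C_{13}^\nc\le\min\{I(X_1,X_2;Y_3|S),\,I(X_1;Y_2,Y_3|X_2,S)\}.
\end{equation}
Extend it to any $p(u,x_1,x_2|s)$. With causal CSI, the nodes can use the ordinary RC whose inputs are maps $F_1:\Sc_1\to\Xc_1$ and $F_2:\Sc_2\to\Xc_2$, and whose outputs are $\tilde Y_b=(Y_b,S)$. On this RC, partial Decode-and-Forward (DF) \cite{CE}, \cite[Theorem 16.3]{EK} achieves
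\begin{align*}
\min\{&I(F_1,F_2;\tilde Y_3|J),\\
&I(\tilde U;\tilde Y_2|F_2,J)+I(F_1;\tilde Y_3|F_2,\tilde U,J)\}
\end{align*}
for any law of $(J,\tilde U,F_1,F_2)$. This form follows from the usual one by taking $(J,\tilde U)$ as the auxiliary variable.

Let $J$ be uniform over the $\Delta$ matchings. Given $J$, draw $(U_s,F_1(s_1),F_2(s_2))$ from $p(u,x_1,x_2|s)$, independently for the states $s\in J$. Let the remaining values of $F_1$ and $F_2$ be constants, and put $\tilde U=(U_s)_{s\in J}$. Each of the three mutual informations is an average over $(J,S)$ of nonnegative terms. Keeping only the terms with $S\in J$, we obtain
\begin{align*}
\Delta C_{13}^\ca\ge\min\{&I(X_1,X_2;Y_3|S),\\
&I(U;Y_2|X_2,S)+I(X_1;Y_3|X_2,U,S)\}.
\end{align*}
For a semi-deterministic channel, the choice $U=Y_2$ of \cite{EA} makes the right side equal to that of \eqref{eq:cut}. For conditionally independent outputs, $I(X_1;Y_2,Y_3|X_2,S)$ is at most $I(X_1;Y_2|X_2,S)+I(X_1;Y_3|X_2,S)$. So either $U=X_1$ or a constant $U$ gives at least half of \eqref{eq:cut}. \hfill\IEEEQED

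\textit{Proof of (ii):}
Choose a vertex of degree $\Delta$, and call the $\Delta$ states incident to it \emph{active}. For an integer $L\ge3$, put $w(s)=\lfloor L/p(s)\rfloor$ for active $s$ and $w(s)=0$ otherwise. Let $\bar w=\max_s w(s)$. Then
\begin{equation}\label{eq:w}
p(s)w(s)\le L,\qquad \E\,w(S)\ge\Delta L-1.
\end{equation}
We write $Y$ for the common output. By Theorem \ref{th:c}, it suffices to compare a non-causal rate with $D_2$, which for a deterministic channel is the maximum of $H(Y|S)$ over the choices in \eqref{eq:D}.

Suppose first that the chosen vertex lies in $\Sc_1$. The active states then have the same $s_1$ and distinct values of $s_2$.

\textit{Channel construction:}
For integers $d\ge1$ and $q\ge2$, set
\begin{gather*}
v=\Delta L-2,\qquad k=d^2+d,\qquad M=vd^2,\\
h_j=v\max\{j-1-d,0\},\quad 1\le j\le k+1.
\end{gather*}
Note that $h_{k+1}=M$. A \emph{plan} is a string $t\in\Sc_2^k$. Let $\Omega$ be the set of all maps $\tau$ from the set of plans to $[M]$. A \emph{file} is an array $\omega\in[q]^\Omega$, and it holds $B=|\Omega|\log q$ bits.

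Each plan $t$ splits a file into $M$ equal \emph{packets}: packet $m$ consists of the entries indexed by those $\tau$ with $\tau(t)=m$. Different plans split the file independently. That is, for uniform $\tau\in\Omega$, the values $\tau(t)$ are independent and uniform on $[M]$.

The source input is a list of $k$ files $(\omega_1,\ldots,\omega_k)$. For each position $j\in[k]$, the relay input contains
\begin{itemize}
\item a plan $t_j$,
\item a guess of packets $1,\ldots,h_j$ of $\omega_j$ under $t_j$, and
\item a pointer $e_j\in\{0,\ldots,M\}$.
\end{itemize}
The channel \emph{opens} if, for every $j$, the $j$th letter of $t_j$ equals $S_2$ and the $j$th guess is correct. In that case $Y$ lists, for every $j$, the packets of $\omega_j$ under $t_j$ with numbers $m$ satisfying
\[
e_j<m\le\min\{e_j+w(S),M\}.
\]
Otherwise, $Y$ is the empty list. In particular, $Y$ is empty in all inactive states.

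\textit{Bound on $D_2$:}
Fix the input laws and the map $f$ in \eqref{eq:D}. All active states use the same input law $P$. Let $X_1\sim P$, and let $Y_s$ be the output it produces in the active state $s$. Let $A$ be the set of active states in which the channel opens. This set is a function of $X_1$, and $H(Y_s)\le\Delta+H(Y_s|A)$.

Condition on $A=\Ac$. Then $Y_s$ is empty for $s\notin\Ac$, so assume $\alpha=|\Ac|\ge1$. Fix a position $j$, and let $t_{j,s}$ be the $j$th plan in $f(s_2)$. The $\alpha$ plans $t_{j,s}$, $s\in\Ac$, are distinct, because their $j$th letters are distinct. An entry of $\omega_j$ is fixed by a correct guess whenever its index satisfies $\tau(t_{j,s'})\le h_j$ for some $s'\in\Ac$. By the independence of the splittings, for $s\in\Ac$ the output $Y_s$ contains at most
\[
|\Omega|\,\frac{w(s)}{M}\Big(1-\frac{h_j}{M}\Big)^{\alpha-1}
\]
entries of $\omega_j$ that are not fixed. Moreover,
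\begin{align*}
\sum_{j=1}^k\Big(1-\frac{h_j}{M}\Big)^{\alpha-1}
&=d+1+\sum_{i=1}^{d^2-1}\Big(1-\frac{i}{d^2}\Big)^{\alpha-1}\\
&\le d+1+\frac{d^2}{\alpha}.
\end{align*}
Together with \eqref{eq:w}, this gives
\[
\sum_{s\in\Ac}p(s)H(Y_s|A=\Ac)\le B\,\frac{\alpha L}{vd^2}\Big(d+1+\frac{d^2}{\alpha}\Big).
\]
Since $\alpha\le\Delta$, we conclude that
\begin{equation}\label{eq:lambda}
D_2\le\lambda:=\Delta+\frac{BL}{v}\Big(1+\frac{\Delta(d+1)}{d^2}\Big).
\end{equation}

\textit{Encoding (in a frame of $N+k-1$ channel uses):}
Let $N=d^3$, and let $\phi_1,\ldots,\phi_N$ be independent uniform files. For $m\notin[N]$, let $\phi_m$ be a fixed file known to all nodes.

1) At time $i$, the source places $\phi_{i-j+1}$ in position $j$. Thus, $\phi_m$ visits positions $1,\ldots,k$ at times $m,\ldots,m+k-1$.

2) For $m\in[N]$, the relay uses the plan
\[
(S_2[m],\ldots,S_2[m+k-1])
\]
for $\phi_m$ in all positions. This is the only use of non-causal CSI. When $\phi_m$ is in position $j$, the $j$th letter of its plan is the current value of $S_2$, as required.

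3) When $\phi_m$, $m\in[N]$, is in position $j$, the relay sets
\[
e_j=\min\Big\{M,\sum_{i=m}^{m+j-2}w(S[i])\Big\}.
\]
It takes its guess from the packets already received, and guesses arbitrarily if some are missing. For a known file, it uses any plan with the required $j$th letter and the correct guess.

\textit{Decoding (at the end of the frame):}
Let $\Gc$ be the event that
\[
\sum_{i=m}^{m+l-1}w(S[i])\ge h_{l+1}\quad\text{for all } m\in[N],\ l\in[k].
\]
On $\Gc$, induction over time shows that the relay holds packets $1,\ldots,e_j$ of the unknown file in position $j$, that $e_j\ge h_j$, and hence that the channel opens. Since $h_{k+1}=M$, every file is received completely. The destination has the same outputs and computes the plans and pointers from the states, so it also recovers the files.

The conditions with $l\le d$ always hold. For $l>d$, a failure requires the sum to fall at least $l$ below its mean, since $v\le\E\,w(S)-1$. Hoeffding's inequality \cite{Ho} and the union bound give
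\[
\Pr(\Gc)\ge1-Nk\exp(-2d/\bar w^2).
\]
Successive frames form a memoryless channel from the files to the outputs and states. As $\Gc$ depends only on the states, the mutual information per frame is at least $\Pr(\Gc)NB$. An outer code therefore delivers a message to both receivers at any rate below
\begin{equation}\label{eq:rate}
\frac{N}{N+k-1}\Pr(\Gc)\,B,
\end{equation}
and this message can be split arbitrarily into $W_{12}$ and $W_{13}$.

The coefficient of $B$ in \eqref{eq:rate} does not depend on $q$, and it tends to 1 as $d\to\infty$ with $L$ fixed. Also, $v/L=\Delta-2/L$. Choosing $L$, then $d$, and then $q$ large makes the ratio of \eqref{eq:rate} to \eqref{eq:lambda} exceed $\Delta-\epsilon$, with $\lambda\ge1/\epsilon$.

\textit{A vertex in $\Sc_2$:}
In this case, it suffices to describe the state ahead of time, as in \cite{ZSPV,GPSO}. Let $X_1=(z,u)\in\Sc_1\times[q]^{\bar w}$ and $X_2\in\Sc_1$. The output $Y$ consists of $z$ and, if $X_2=S_1$, the first $w(S)$ symbols of $u$. The active states share $s_2$, so $f(s_2)=s_1$ holds for at most one of them. Hence, $D_2\le\lambda:=\log|\Sc_1|+L\log q$.

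With non-causal CSI, the source sends $z[i]=S_1[i+1]$ and the relay sends $X_2[i+1]=z[i]$. Coding over uniform $u$ delivers the rate $\E\,w(S)\log q\ge(\Delta L-1)\log q$ to both receivers. Taking $L$ and $q$ large completes the proof. \hfill\IEEEQED

\begin{remark}
The bound \eqref{eq:full} remains valid when the source knows $S^n$. Thus, if $S_1$ is constant, look-ahead at the relay attains, on the channel of part (ii), at least a fraction $1-\epsilon/\Delta$ of the source-relay capacity with a fully informed source.
\end{remark}

\begin{remark}\label{rk:uninformed}
Consider an arbitrary SD-RCPM, whose receivers need not be informed. Let $R^*=\max I(F_1;Y_2,S_2)$, over $f$ and the law of $F_1$. This value of $R_{12}$ is achieved by \cite[Theorem 2]{AMA}. Since $I(F_1;Y_2,S)\le I(F_1;Y_2,S_2)+H(S_1|S_2)$, revealing $S$ to the receivers and applying part (i) gives
\[
C_{12}^\nc\le\Delta\big(R^*+H(S_1|S_2)\big).
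\]
So the factor $\Delta$ limits the improvement for this message in the whole model of \cite{AMA}, up to an additive term that depends only on $p$.
\end{remark}

We now state the resulting ratios, and specialize them to the CSI patterns considered in \cite{AMA}.

\begin{corol}
For informed receivers and a fixed $p$, the supremum of $C_{12}^\nc/C_{12}^\ca$ over all channels is $\Delta$. The supremum of $C_{13}^\nc/C_{13}^\ca$ over semi-deterministic channels is also $\Delta$. (Channels with zero denominator are excluded.) For perfect CSI on $\sigma$ states, available only at the source or only at the relay, these suprema equal $\sigma$, whatever the positive state probabilities are. For noisy CSI with full support, they equal $\max\{|\Sc_1|,|\Sc_2|\}$.
\end{corol}

\section{SD-RCPM with No Gain on the Source-Relay Link}\label{sec:link}
In this section, the source has no CSI. We identify $S$ with $S_2$ and put $\sigma=|\Sc|$. Let $\Kc$ be the class of channels with informed receivers, conditionally independent outputs, and $C_{12}^\nc=C_{12}^\ca$. By \eqref{eq:full}, it contains all channels of the form
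\begin{equation}\label{eq:free}
p(y_2|x_1,x_2)\,p(y_3|x_1,x_2,s),
\end{equation}
in which the state acts only on the destination. Let $\Gamma(p)$ be the supremum of $C_{13}^\nc/C_{13}^\ca$ over the channels in $\Kc$ with $C_{13}^\ca>0$.

Call a nonempty set $G$ of states \emph{$r$-balanced} if $p(G)\le r\min_{s\in G}p(s)$. Let $g=g(p)$ be the least integer $r$ such that $\Sc$ can be partitioned into at most $r$ sets, each $r$-balanced.

\begin{theorem}\label{th:link}
For every state p.m.f.\ $p$,
\begin{equation}\label{eq:g}
\frac{g-1}{2}\le\Gamma(p)\le3g+1.
\end{equation}
If $p$ is uniform, then
\begin{equation}\label{eq:sqrt}
2\sqrt\sigma-2\le\Gamma(p)\le2\sqrt\sigma+2.
\end{equation}
\end{theorem}

\begin{remark}
An $r$-balanced set has at most $r$ elements, so $\sqrt\sigma\le g\le\sigma$. The uniform p.m.f.\ has $g=\lceil\sqrt\sigma\rceil$. If $p(s)$ is proportional to $2^{-s}$ on $[\sigma]$, then $g$ has order $\sigma/\log\sigma$. If any two probabilities differ by a factor of at least $\sigma$, then $g=\sigma$.
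\end{remark}

The upper bounds rest on the following converse.

\begin{lemma}\label{lem:couple}
Let $S^{(1)},\ldots,S^{(r)}$ be jointly distributed, each with p.m.f.\ $p$. Let $n_s$ be the number of them equal to $s$, and put $\beta=\E\max_s n_s/(rp(s))$. If the source has no CSI and the outputs are conditionally independent, then
\[
C_{13}^\nc\le rC_{12}^\nc+\beta D_3.
\]
\end{lemma}

\begin{IEEEproof}
Take a non-causal code of length $n$ that carries only $W=W_{13}$. Independently of $W$, draw $n$ i.i.d.\ copies of the $r$-tuple, and denote the resulting array by $\mathbf S$. Run the code $r$ times with the same codeword $X_1^n(W)$. Run $j$ uses the $j$th state sequence of $\mathbf S$ and its own channel noise, so each run has the law of the original system.

Let $U$ consist of $\mathbf S$ and the $r$ output sequences of the relay. These sequences are independent given $(W,\mathbf S)$. Hence,
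\[
I(W;U)\le r\,I(W;Y_2^n|S^n)\le rnC_{12}^\nc.
\]
The last inequality holds because the code defines a channel from $W$ to $(Y_2^n,S^n)$, which can be used repeatedly to send a message to the relay.

The variable $U$ determines all relay inputs. Given $(W,U)$, the destination outputs of run $j$ are independent with laws $p(y_3|X_1[i],X_2^{(j)}[i],S^{(j)}[i])$, by conditional independence. Fano's inequality thus gives, for each $j$,
\[
nR_{13}-o(n)\le I(W;U)+\sum_{i=1}^n I(X_1[i];Y_3^{(j)}[i]\,|\,U).
\]
Fix $i$ and a value of $U$. The conditional law $P$ of $X_1[i]$ is the same in all runs. The average over $j$ of the $i$th term, at this value of $U$, is therefore at most
\[
\sum_s\frac{n_s}{r}\max_{x_2}I_3(P,x_2,s)\le D_3\max_s\frac{n_s}{rp(s)},
\]
where $n_s$ refers to time $i$. Averaging over $U$ and summing over $i$ proves the lemma.
\end{IEEEproof}

For the lower bounds, let $\Bc$ be a finite set. For each state $s$, let $\pi_s$ (the payload) and $\kappa_s$ (the key) be maps on $\Bc$, where $\kappa_s$ has values in $\{0,1\}^{\ell_s}$. Let $H_s$ be the entropy of $\pi_s(b)$ for uniform $b\in\Bc$. For $\Ac\subseteq\Sc$, let $\nu_s(\Ac)$ be the largest number of values that $\pi_s$ takes on a subset of $\Bc$ on which every $\kappa_{s'}$, $s'\in\Ac$, is constant.

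\begin{lemma}\label{lem:key}
Let $\rho$ be a positive integer with $\rho>\E\,\ell_S$ or $\rho\ge\max_s\ell_s$. For every $\delta>0$, there is a deterministic channel in $\Kc$ with
\begin{align}
C_{13}^\nc&\ge(1-\delta)\sum_s p(s)H_s,\label{eq:k1}\\
C_{13}^\ca&\le\sigma+\max_{\Ac\subseteq\Sc}\sum_{s\in\Ac}p(s)\big(\rho+\log\nu_s(\Ac)\big).\label{eq:k2}
\end{align}
\end{lemma}

\begin{IEEEproof}
Fix a large integer $N$. The source input is $b\in\Bc$ together with a table of $\rho+N\sum_s\ell_s$ bits. The relay input is a guess $c$ and $\rho$ addresses in the table. If $c=\kappa_S(b)$, then $Y_2$ consists of the addressed bits and $Y_3=\pi_S(b)$. Otherwise, $Y_2$ is the string of $\rho$ zeros and $Y_3$ is an erasure. A constant $b$ achieves $R_{12}=\rho$ causally, and $Y_2$ has only $\rho$ bits. So the channel is in $\Kc$.

For \eqref{eq:k2}, give both outputs to both receivers. By Theorem \ref{th:c}, $C_{13}^\ca$ is at most the maximum of $H(Y_2,Y_3|S)$ with $X_1$ independent of $S$ and $X_2=f(S)$. The set $A$ of states whose guess is correct is a function of $X_1$, with entropy at most $\sigma$. Given $A=\Ac$, the outputs in state $s$ are constant if $s\notin\Ac$, and take at most $2^\rho\nu_s(\Ac)$ values otherwise.

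For \eqref{eq:k1}, use frames of $N+1$ blocks of length $N$. The symbols $b$ are fixed in the first block and i.i.d.\ uniform afterwards. During each block but the last, the table lists $\kappa_s(b)$ for all states $s$ and all $N$ symbols $b$ of the next block. The relay reads only the keys for the states that will occur. All its guesses are correct if $\sum_i\ell_{S[i]}\le N\rho$ in every block. This event is certain if $\rho\ge\max_s\ell_s$. Otherwise, its probability tends to 1 as $N\to\infty$, by Hoeffding's inequality. On this event, the destination receives all $N^2$ random payloads. An outer code over frames gives \eqref{eq:k1} for large $N$.
\end{IEEEproof}

\textit{Proof of Theorem \ref{th:link} (upper bounds):}
Consider a channel in $\Kc$ with ratio $\gamma=C_{13}^\nc/C_{13}^\ca>1$. Since the source input is independent of the state, $C_{13}^\nc$ is at most the maximum of $I(X_1,X_2;Y_3|S)$ over $p(x_1)p(x_2|x_1,s)$. Once the relay knows the message, this maximum is achievable causally, by coding over pairs consisting of $x_1$ and a map $\Sc\to\Xc_2$. Sending the message first to the relay and then jointly to the destination shows that $1/C_{13}^\ca\le1/C_{12}^\ca+1/C_{13}^\nc$ if $C_{12}^\ca>0$. In all cases, therefore,
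\[
C_{12}^\nc=C_{12}^\ca\le\frac{\gamma}{\gamma-1}\,C_{13}^\ca.
\]
As $D_3\le C_{13}^\ca$, Lemma \ref{lem:couple} yields
\begin{equation}\label{eq:gamma}
\gamma\le r+\beta+\frac{r}{\gamma-1}.
\end{equation}

For general $p$, take $r=g$ and a partition into at most $g$ sets, each $g$-balanced. We couple the states by systematic sampling \cite{Ma}. Choose a set $G$ with probability $p(G)$. Divide a circle of length 1 into half-open arcs of lengths $p(s)/p(G)$, $s\in G$, and read the states at $r$ equally spaced points with a uniform random rotation. Each of these states has p.m.f.\ $p$. Since $rp(s)/p(G)\ge1$,
\[
n_s\le\lceil rp(s)/p(G)\rceil\le2rp(s)/p(G),\qquad s\in G.
\]
Thus, $\beta\le\sum_G p(G)\cdot2/p(G)\le2g$, and \eqref{eq:gamma} excludes $\gamma>3g+1$.

For uniform $p$, take $r=\lceil\sqrt\sigma\rceil$ states without replacement. Then $\beta=\sigma/r$ and $r+\beta\le2\sqrt\sigma+1$, so \eqref{eq:gamma} excludes $\gamma>2\sqrt\sigma+2$.

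\textit{Lower bound for uniform states:}
Identify the states with distinct elements of a field of size $2^\Lambda$. Let $\Bc$ be the set of polynomials of degree less than $m=\lfloor2\sqrt\sigma\rfloor-1$ over this field. Take $\pi_s(b)=b$ and $\rho=\Lambda$, and let the keys be the shares $\kappa_s(b)=b(s)$, as in \cite{Sa}. Then $H_s=m\Lambda$. For $|\Ac|=\alpha$, the sum in \eqref{eq:k2} is
\[
\frac{\alpha}{\sigma}\big(1+\max\{m-\alpha,0\}\big)\Lambda\le\Lambda,
\]
because $\alpha\le\sigma$ and $\alpha(m+1-\alpha)\le(m+1)^2/4\le\sigma$. The causal capacity is positive by Theorem \ref{th:nc}(i). Letting $\Lambda\to\infty$ and $\delta\to0$ gives $\Gamma(p)\ge m\ge2\sqrt\sigma-2$.

\textit{Lower bound for general states:}
Since $\Gamma(p)\ge1$, assume $g\ge3$. List the states in order of decreasing probability. Cut the list greedily into consecutive sets $G_1,G_2,\ldots$, each as long as possible subject to being $(g-1)$-balanced. By the definition of $g$, there are at least $g$ sets. If $s^*$ is the first state after $G_i$, then $p(G_i)+p(s^*)>(g-1)p(s^*)$. Consequently,
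\begin{equation}\label{eq:greedy}
p(G_i)>(g-2)\,p(s)\quad\text{for } s\in G_j,\ j>i.
\end{equation}

Consider the points $(y,z_2,\ldots,z_g)$ of $(0,\infty)\times G_2\times\cdots\times G_g$, with the product of Lebesgue measure and the p.m.f.s $p(\cdot|G_j)$. For $s\in G_j$ with $j\le g$, define
\begin{align*}
\Pi_s&=\{y\le1/p(G_j)\},\\
K_s&=\{y\le1/((g-2)p(s)),\ z_j=s\}\quad(j\ge2).
\end{align*}
All other sets $\Pi_s$ and $K_s$ are empty. Averaged over $p$, the measure of $\Pi_s$ is $g$, and that of $K_s$ is $(g-1)/(g-2)$.

Fix $\Ac\subseteq\Sc$ and put $\theta_j=p(\Ac\cap G_j)/p(G_j)$. Let $s\in G_i$, $i\le g$. By \eqref{eq:greedy}, a point of $\Pi_s$ lies in $\bigcup_{s'\in\Ac}K_{s'}$ whenever $z_j\in\Ac$ for some $j>i$. The part of $\Pi_s$ outside this union thus has measure at most $p(G_i)^{-1}\prod_{i<j\le g}(1-\theta_j)$. Multiplying by $p(s)$ and summing over $s\in\Ac$ gives at most
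\[
\sum_{i=1}^g\theta_i\prod_{i<j\le g}(1-\theta_j)=1-\prod_{j=1}^g(1-\theta_j)\le1.
\]

The sets $\Pi_s$ and $K_s$ divide their union into finitely many atoms. Assign $\lceil\Lambda x\rceil$ bits to an atom of measure $x$, and let $b$ be the string of all these bits. Let $\pi_s(b)$ and $\kappa_s(b)$ be the bits assigned to $\Pi_s$ and $K_s$, and take $\rho=\lfloor\E\,\ell_S\rfloor+1$. Each of $H_s$, $\ell_s$ and $\log\nu_s(\Ac)$ equals $\Lambda$ times the corresponding measure, up to a term bounded independently of $\Lambda$. Applying Lemma \ref{lem:key} with $\Lambda\to\infty$ and $\delta\to0$, we obtain
\[
\Gamma(p)\ge\frac{g}{1+\frac{g-1}{g-2}}=\frac{g(g-2)}{2g-3}\ge\frac{g-1}{2}.
\]
This proves the theorem. \hfill\IEEEQED

\begin{remark}
Suppose that in Lemma \ref{lem:key} the relay always receives the addressed bits. The channel then has the form \eqref{eq:free}, and the term $\rho\,p(\Ac)$ in \eqref{eq:k2} becomes $\rho$. The last argument used only this weaker bound. Hence, \eqref{eq:g} also holds for the supremum over channels of the form \eqref{eq:free}.
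\end{remark}

\section{Binary-State Example}\label{sec:ex}
The channels of Theorem \ref{th:nc} have very large alphabets, and the scheme uses a long look-ahead. In this section, we show that a substantial gain already occurs with one symbol of look-ahead.

Let $S$ be a fair bit, known to the relay and the destination but not to the source. The inputs are $X_1=(m,b_0,b_1,b_2)\in\{0,1\}\times[q]^3$ and $X_2=(e,c)\in\{0,1\}\times[q]$, and
\[
Y_2=Y_3=\begin{cases}
b_e,& m=0,\\
(b_0,b_1,b_2),& m=1\text{ and } c=b_S,\\
\text{erasure},&\text{otherwise.}
\end{cases}
\]
For a fixed map $f$, divide the source inputs into five classes. One class has $m=0$, and the other four have $m=1$ and are indexed by the set of states with a correct guess. If $m=0$, or if both guesses are correct, the output has at most one free symbol. If exactly one guess is correct, it has at most two free symbols in one state and none in the other. If neither is correct, it is constant. Hence, $D_2\le\log q+\log5$.

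Now let the source send each triple $(b_0,b_1,b_2)$ twice, first with $m=0$ and then with $m=1$. In the first use, the relay sets $e$ equal to the next state. In the second use, it sets $c$ equal to the symbol just received. Both receivers obtain $\frac32\log q$ bits per use without error. For $q=2^{10}$, this gives $R_{12}+R_{13}=15$ bits, whereas $\Rc_1$ and all causal codes give less than $12.33$ bits.

\section{Conclusion}
For SD-RCPM with informed receivers, the source-relay rate of \cite{AMA} is optimal with causal CSI. With non-causal CSI, the supremum of the factors by which it can be improved is exactly $\Delta$. The same number is the supremum of the gain for the relayed message over semi-deterministic channels. For an uninformed source, conditionally independent outputs and no gain on the source-relay link, the largest gain has order $g(p)$. Our channels rely on the relay input affecting the relay output, which the discrete model of \cite{AMA} allows but its Gaussian example does not. For the relayed message, the exact factor for conditionally independent outputs, which lies between $\Delta$ and $2\Delta$, remains open. We also do not know whether the factor is finite for arbitrarily correlated outputs.

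\begin{thebibliography}{99}
\bibitem{TN} R. Tannious and A. Nosratinia, ``Relay channel with private messages,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, no.~10, 2007.
\bibitem{CE} T. M. Cover and A. El Gamal, ``Capacity theorems for the relay channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, no.~5, 1979.
\bibitem{AMA} B. Akhbari, M. Mirmohseni, and M. R. Aref, ``State-dependent relay channel with private messages with partial causal and non-causal channel state information,'' arXiv:1006.2565, 2010.
\bibitem{GP} S. I. Gel'fand and M. S. Pinsker, ``Coding for channel with random parameters,'' \emph{Probl. Contr. Inf. Theory}, vol.~9, no.~1, 1980.
\bibitem{Sh} C. E. Shannon, ``Channels with side information at the transmitter,'' \emph{IBM J. Res. Dev.}, vol.~2, no.~4, 1958.
\bibitem{Ja} S. A. Jafar, ``Capacity with causal and noncausal side information: A unified view,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~12, 2006; arXiv:cs/0511001.
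\bibitem{LNW} A. Lapidoth, B. Ni, and L. Wang, ``The equivalence of causal and noncausal state information on bipartite networks with state-cognizant receivers,'' arXiv:2604.25504, 2026.
\bibitem{ZSPV} A. Zaidi, S. Shamai, P. Piantanida, and L. Vandendorpe, ``Bounds on the capacity of the relay channel with noncausal state at source,'' arXiv:1104.1057, 2011.
\bibitem{GPSO} I. B. Gattegno, H. H. Permuter, S. Shamai, and A. \"Ozg\"ur, ``Cooperative binning for semi-deterministic channels with non-causal state information,'' arXiv:1703.08099, 2017.
\bibitem{ZKLV} A. Zaidi, S. P. Kotagiri, J. N. Laneman, and L. Vandendorpe, ``Cooperative relaying with state available non-causally at the relay,'' arXiv:0911.4704, 2009.
\bibitem{APW} H. Asnani, H. Permuter, and T. Weissman, ``Probing capacity,'' arXiv:1010.1309, 2010.
\bibitem{Ko} D. K\H{o}nig, ``\"Uber Graphen und ihre Anwendung auf Determinantentheorie und Mengenlehre,'' \emph{Math. Ann.}, vol.~77, 1916.
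\bibitem{EK} A. El Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.
\bibitem{EA} A. El Gamal and M. R. Aref, ``The capacity of the semideterministic relay channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~28, no.~3, 1982.
\bibitem{Ho} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, 1963.
\bibitem{Ma} W. G. Madow, ``On the theory of systematic sampling, II,'' \emph{Ann. Math. Statist.}, vol.~20, 1949.
\bibitem{Sa} A. Shamir, ``How to share a secret,'' \emph{Commun. ACM}, vol.~22, no.~11, 1979.
\end{thebibliography}

\end{document}
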